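\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{asm}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}

\title{Sharp dimension-independent smoothing error for Bayesian image deblurring with total variation prior and singular blur}
\author{Claude}
\date{Autonomous unpublished manuscript}

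\begin{document}
\maketitle

\begin{abstract}
We study the error made in Bayesian image deblurring when each term $|z|$ of the total variation (TV) prior is replaced by $\sqrt{|z|^2+\eps}$.
Flock, Liu, Dong and Tong bounded this error on image blocks independently of the image size.
Their theorem needs a diagonally dominant, hence well-conditioned, blur, and it needs $\eps$ to exceed a positive threshold.
We remove both conditions.
Our result holds for every local blur that does not annihilate constants, for every noise level and prior strength, and for all $0<\eps\le1$.
The blurring matrix may be singular, so the posterior need not be strongly log-concave.
For bounded data, we show that the largest Wasserstein error over the $m\times m$ blocks is of exact order $\eps(m+\log(1/\eps))$, uniformly in the image size.
The logarithm comes from a single corner pixel.
The upper bound is attained by one coupling of the two posteriors that is accurate at every pixel, and it also holds in mean square over Gaussian noise.
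The proof rests on moment bounds and a decay of correlations that are uniform in the image size and in $\eps$.
\end{abstract}

\section{Introduction}
Blurring suppresses some spatial frequencies of an image and may erase others, so a blurred and noisy picture does not determine the original in a stable way.
Total variation (TV) regularization \cite{ROF} restores stability while keeping edges.
In the Bayesian formulation, the TV functional is the potential of the prior, and the posterior has the form
\begin{equation}\label{eq:intro}
\pi(x)\propto\exp\Big(-\frac\lambda2|Ax-y|^2-\delta\sum_\alpha|D_\alpha x|\Big).
\end{equation}
Here $A$ is the blurring matrix, $y$ is the data, and $D_\alpha x\in\R^2$ is the discrete gradient at the pixel $\alpha$.
Gradient-based samplers need a differentiable potential.
They are therefore often run on the density $\pi_\eps$ in which $|D_\alpha x|$ is replaced by $\sqrt{|D_\alpha x|^2+\eps}$.
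Every term of the prior is changed, so the distance between the full laws grows with the image.
The question is whether the law of a fixed part of the image is still approximated well.

Flock, Liu, Dong and Tong \cite[Theorem 3.2]{FLDT} answered this question in a restricted regime.
For the marginals on blocks of $m\times m$ pixels, they proved $\max_iW_1(\pi_i,\pi_{\eps,i})\le C\eps$ with $C$ independent of the image size, provided that
\begin{equation}\label{eq:old}
A\T A\text{ is $c$-diagonal block dominant}\qquad\text{and}\qquad \frac\lambda\delta\ge\frac{64m}{c\sqrt\eps}.
\end{equation}
The first condition implies $A\T A\succeq cI$.
It fails for large images whenever the Fourier transform of the blurring kernel has a zero, as it does for uniform blur.
The second condition keeps $\eps$ away from zero for a fixed posterior.
In the first experiment of \cite{FLDT}, with $\eps=10^{-5}$, its left side is about $280$, while its right side exceeds $10^6$ for a normalized kernel.

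Cui, Liu and Tong \cite{CLT} developed the method into a general Stein theory for marginals, in which sparsity and two-sided Hessian bounds can replace diagonal dominance.
For \eqref{eq:intro}, this still requires $A\T A\succeq cI$.
Moreover, on a planar lattice their Stein factor grows like the squared condition number, which is of order $1/\eps$ here, so the resulting bound does not tend to zero with $\eps$.
Related work on the marginal bias of Langevin algorithms \cite{CCNW,LZ} assumes bounded Hessians together with strong convexity or a logarithmic Sobolev inequality.
For Moreau--Yosida smoothing, the bounds in \cite{DMP,XZ} do vanish with the smoothing parameter.
They concern the full law and involve the global Lipschitz constant of the prior potential, which grows with the image.

In this paper, we determine the order of the marginal error without either condition in \eqref{eq:old}.
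The main difficulty is the lack of curvature.
The likelihood is flat on the kernel of $A$, and the TV potential grows only linearly.
We recover curvature in an averaged sense.
The Euclidean norm on $\R^2$ is curved in the angular direction, and the direction of $D_\alpha x$ fluctuates under the posterior.
This gives coercivity wherever the pixels are not too large.
To use it, we need a moment bound at each individual pixel, which we obtain from a nonlinear recursion for the energy in growing squares.

\paragraph{Contributions.}
\begin{itemize}
\item We construct a coupling of $\pi$ and $\pi_\eps$ whose error at each pixel is of order $\eps$, up to a logarithmic term localized at one corner. The blur may be singular, and no relation between $\lambda$, $\delta$ and $\eps$ is assumed. We also bound the marginal error in total variation distance.
\item We prove matching lower bounds for every admissible blur and all bounded data. Hence the dependence on both $\eps$ and $m$ is optimal.
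\item We prove pixelwise moment bounds and a decay of correlations for the smoothed TV posterior, uniformly in the image size and in $\eps$, without strong log-concavity.
\end{itemize}

\paragraph{Notation.}
The pixel set is $\Omega=\{1,\dots,n\}^2$, its size is $d=n^2$, and $\omega=(n,n)$ is its last corner.
Pixels are written $\alpha,\beta,\gamma$, and $e_\beta\in\R^d$ is the unit vector at $\beta$.
We let $\rho(\alpha,\beta)$ be the maximum-norm distance and put $Q_R(\alpha)=\{\beta\in\Omega:\rho(\alpha,\beta)\le R\}$.
When $m$ divides $n$, the index $i$ runs over the partition of $\Omega$ into $m\times m$ blocks.
For $\Theta\subseteq\Omega$, the restriction of $x$ is $x_\Theta$, the gradient in these variables is $\nabla_\Theta$, and the marginal of $\pi$ is $\pi_\Theta$.
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$.
The Wasserstein distances $W_1\le W_2$ refer to the Euclidean norm, and $d_{\rm TV}$ is the total variation distance between measures.
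The class $C_b^1$ consists of the bounded $C^1$ functions with bounded gradient.

\paragraph{Outline.}
Section~\ref{sec:prelim} describes the model and the classical results that we use.
Section~\ref{sec:main} states the upper and lower error bounds.
Section~\ref{sec:decay} states the moment and correlation estimates behind them, and Section~\ref{sec:conc} concludes.
The proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem setting}
We use the model of \cite{FLDT}, including its zero boundary condition for the differences.
With $x$ extended by zero outside $\Omega$, put
\[
D_\alpha x=\big(x_{\alpha+(1,0)}-x_\alpha,\ x_{\alpha+(0,1)}-x_\alpha\big),\qquad
S_\alpha=\{\alpha,\ \alpha+(1,0),\ \alpha+(0,1)\}\cap\Omega .
\]
Thus $D_\alpha x$ depends only on $x_{S_\alpha}$, and $|D_\alpha x|^2\le3|x_{S_\alpha}|^2$.
For $\alpha\ne\omega$, the map $D_\alpha:\R^{S_\alpha}\to\R^2$ has a right inverse $J_\alpha$ of operator norm at most $2$.
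At the corner, $D_\omega x=-(x_\omega,x_\omega)$ has rank one.

For $\lambda,\delta>0$, $y\in\R^d$ and $\eps\ge0$, let $\psi_\eps(z)=\sqrt{|z|^2+\eps}$ and
\begin{equation}\label{eq:model}
\pi_\eps\propto e^{-V_\eps},\qquad V_\eps=l+\varphi_\eps,\qquad
l(x)=\frac\lambda2|Ax-y|^2,\qquad \varphi_\eps(x)=\delta\sum_{\alpha\in\Omega}\psi_\eps(D_\alpha x).
\end{equation}
The exact posterior is $\pi=\pi_0$.
Since $\varphi_0$ is a norm on $\R^d$, each $\pi_\eps$ is a log-concave probability density with exponential tails.

\begin{asm}\label{asm}
There are an integer $r\ge1$ and numbers $a_0,a_1>0$ such that
\begin{enumerate}
\item[(i)] $|A_{\alpha\beta}|\le a_1$ for all $\alpha,\beta$, and $A_{\alpha\beta}=0$ if $\rho(\alpha,\beta)>r$;
\item[(ii)] for every $\beta$ there is $\alpha\in Q_r(\beta)$ with $|\sum_\gamma A_{\alpha\gamma}|\ge a_0$.
\end{enumerate}
\end{asm}

Convolution with a nonnegative kernel of radius $r$ and positive central weight satisfies this assumption, with zero or reflecting boundary conditions.
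The assumption also allows spatially varying kernels, signed kernels and unobserved pixels.

Unless stated otherwise, $C,C_0,C_1$ denote constants between $1$ and $C_*(\lambda+\lambda^{-1}+\delta+\delta^{-1})^k$, where $C_*$ depends only on $r,a_0,a_1$ and $k$ is absolute.
The value of $C$ may change from line to line.
These constants do not depend on $n$, $m$, $\eps$ or $y$.

For $\eps>0$, the derivative $\partial_\beta V_\eps$ depends only on the pixels in $Q_{2r}(\beta)$, and
\begin{equation}\label{eq:basic}
|\partial_\beta\varphi_\eps|\le4\delta,\qquad
\nabla^2\psi_\eps(z)=\frac{z^\perp(z^\perp)\T+\eps I}{\psi_\eps(z)^3},\qquad z^\perp=(-z_2,z_1).
\end{equation}

\subsection{Log-concave densities and Langevin dynamics}
Let $\nu$ be a log-concave probability density on a Euclidean space.
There is an absolute constant $C_{\rm abs}$ such that
\begin{align}
(\E_\nu N^q)^{1/q}&\le C_{\rm abs}\,q\,\E_\nu N &&\text{for every seminorm $N$ and $q\ge1$,}\label{eq:borell}\\
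\Var_\nu\phi&\le C_{\rm abs}\,\E_\nu|x|^2\;\E_\nu|\nabla\phi|^2&&\text{for every locally Lipschitz $\phi$.}\label{eq:kls}
\end{align}
The first inequality is due to Borell \cite{Borell}; for the second, see \cite{KLS,Bobkov}.
If $\nu\propto e^{-W}$ with $\nabla^2W\succ0$, the Brascamp--Lieb inequality \cite{BL} states that
\begin{equation}\label{eq:bl}
\Var_\nu\phi\le\E_\nu\big[\nabla\phi\cdot(\nabla^2W)^{-1}\nabla\phi\big].
\end{equation}

Now fix $\eps>0$.
Let $\nu_\Theta$ be the conditional law of $x_\Theta$ under $\pi_\eps$ given the remaining pixels, so that $\nu_\Omega=\pi_\eps$.
Call $\phi$ \emph{admissible} if it is locally Lipschitz and both $\phi$ and $\nabla\phi$ grow at most polynomially.
Integration by parts and differentiation under the integral sign give
\begin{align}
\E_{\nu_\Theta}\partial_\beta\phi&=\E_{\nu_\Theta}[\phi\,\partial_\beta V_\eps]&&\text{for $\beta\in\Theta$ and admissible $\phi$,}\label{eq:ibp}\\
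\partial_\gamma\E_{\nu_\Theta}\phi&=-\Cov_{\nu_\Theta}(\phi,\partial_\gamma V_\eps)&&\text{for $\gamma\notin\Theta$ and bounded Borel $\phi=\phi(x_\Theta)$.}\label{eq:diff}
\end{align}
The right side of \eqref{eq:diff} vanishes if $\rho(\gamma,\Theta)>2r$.

Let $P_t$ be the Langevin semigroup with generator $\mathcal L=\Delta-\nabla V_\eps\cdot\nabla$.
It is reversible and ergodic with respect to $\pi_\eps$; see \cite{BGL}.
Let $h$ be smooth with bounded derivatives of all positive orders, and put $v_t=\nabla P_th$.
All derivatives of $V_\eps$ of order at least two are bounded.
Hence $v_t$ is smooth, and it is bounded together with its spatial derivatives, locally uniformly in $t$.
It satisfies
\begin{equation}\label{eq:flow}
\partial_tv_t=\mathcal Lv_t-\nabla^2V_\eps\,v_t,\qquad
\sup|v_t|\le e^{-\sigma t}\sup|\nabla h|\quad\text{if }\nabla^2V_\eps\succeq\sigma I .
\end{equation}
In general we can only take $\sigma=0$.
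Integrating $\frac{\mathrm d}{\mathrm dt}\E_{\pi_\eps}[fP_th]=-\E_{\pi_\eps}[\nabla f\cdot v_t]$ gives the Helffer--Sj\"ostrand representation \cite{HS},
\begin{equation}\label{eq:hs}
\Cov_{\pi_\eps}(f,h)=\int_0^\infty\E_{\pi_\eps}[\nabla f\cdot v_t]\dd t,\qquad f\in C_b^1 .
\end{equation}

Finally, we use the superposition principle \cite[Theorem 8.2.1]{AGS}.
Suppose that a weakly continuous curve $(\mu_s)_{0\le s\le\eps}$ of probability measures on $\R^d$ solves $\partial_s\mu_s+\dv(w\mu_s)=0$ in distributions, for a Borel field $w(s,x)$ with $\int_0^\eps\|w(s,\cdot)\|_{\mu_s}^2\dd s<\infty$.
Then there is a random absolutely continuous path $Z$ with $Z(s)\sim\mu_s$ for all $s$ and $Z'(s)=w(s,Z(s))$ for almost every $s$.

\section{Posterior smoothing with sharp dimension-independent error}\label{sec:main}
Under Gaussian noise, $\|y\|_\infty$ grows with the image.
We therefore measure the data as seen from a pixel $\beta$, by
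\[
Y_\beta=\max_{\alpha\in\Omega}\frac{1+|y_\alpha|}{\log(e+\rho(\alpha,\beta))},\qquad 1\le Y_\beta\le1+\|y\|_\infty .
\]
Since $\log(e+s+t)\le\log(e+s)\log(e+t)$ for $s,t\ge0$, these numbers vary slowly:
\begin{equation}\label{eq:Y}
Y_\alpha\le Y_\beta\log(e+\rho(\alpha,\beta)).
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $p$ with the following property.
Let Assumption~\ref{asm} hold, let $\lambda,\delta>0$ and $y\in\R^d$ be arbitrary, and let $0<\eps\le1$.
Put
\[
\kappa_\beta(\eps)=Y_\beta^p\Big(1+\frac{\log(1/\eps)}{(1+\rho(\beta,\omega))^3}\Big).
\]
\begin{enumerate}
\item[(a)] There is a coupling $(X,X^\eps)$ of $\pi$ and $\pi_\eps$ such that
\[
\big(\E|X_\beta-X^\eps_\beta|^2\big)^{1/2}\le C\eps\,\kappa_\beta(\eps)\qquad\text{for all }\beta\in\Omega .
\]
In particular,
\begin{equation}\label{eq:blocks}
\max_iW_2(\pi_i,\pi_{\eps,i})\le C(1+\|y\|_\infty)^p\,\eps\big(m+\log(1/\eps)\big).
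\end{equation}
\item[(b)] For every $\Theta\subseteq\Omega$,
\[
d_{\rm TV}(\pi_\Theta,\pi_{\eps,\Theta})\le C\eps\sum_{\beta:\ \rho(\beta,\Theta)\le2r}\kappa_\beta(\eps).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The order in \eqref{eq:blocks} cannot be improved for any admissible blur, even in the weaker distance $W_1$.

\begin{theorem}\label{thm:lower}
Let Assumption~\ref{asm} hold, and let $\|y\|_\infty\le B$, $m\ge4r+1$ and $0<\eps\le1$.
There is $c_*>0$, depending only on $r,a_0,a_1,\lambda,\delta,B$, such that $W_1(\pi_i,\pi_{\eps,i})\ge c_*m\eps$ for every block, and
\[
W_1(\pi_i,\pi_{\eps,i})\ge c_*\eps\big(m+\log(1/\eps)\big)
\]
for the block that contains $\omega$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

For data generated by the observation model, the factor depending on $y$ has bounded moments.

\begin{corollary}\label{cor:noise}
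Let Assumption~\ref{asm} hold, and let $y=Ax_{\rm true}+\lambda^{-1/2}\xi$ with $\|x_{\rm true}\|_\infty\le1$ and $\xi\sim\mathcal N(0,I_d)$.
Then, for $0<\eps\le1$,
\[
\max_i\big(\E_\xi W_2^2(\pi_i,\pi_{\eps,i})\big)^{1/2}\le C\eps\big(m+\log(1/\eps)\big).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:noise}.
\end{proof}

\begin{rem}\label{rem:strong}
The theorem of \cite{FLDT} falls under a simpler case of the same proof.
If Assumption~\ref{asm}(i) holds and $A\T A\succeq cI$, then Theorem~\ref{thm:main} holds for all $\eps>0$, with $Y_\beta$ replaced by $1$, $\log$ replaced by its positive part, and $C$ depending on $c$ in place of $a_0$.
Appendix~\ref{app:decay} gives the details.
Under \eqref{eq:old}, the logarithm is bounded independently of $n$ and $\eps$, which gives the bound $C\eps$ of \cite{FLDT}.
The constant obtained there is exponential in $\lambda$ and $\delta$, and ours is polynomial.
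Our exponents are large, however: the proof gives $p=1440$, and we have not tried to optimize it.
\end{rem}

\begin{rem}
The logarithm appears because $D_\omega$ has rank one, so that $\E_\pi|D_\omega x|^{-1}=\infty$.
Thus the inverse moment bound in \cite[Lemma A.2]{FLDT} requires $\alpha\ne\omega$.
By Remark~\ref{rem:strong}, the theorem stated there remains true.
For blocks at distance at least $\log^{1/3}(1/\eps)$ from $\omega$, Theorems~\ref{thm:main} and~\ref{thm:lower} give the exact order $m\eps$.
\end{rem}

\section{Dimension-independent moments and correlation decay}\label{sec:decay}
The derivative of a posterior expectation with respect to $\eps$ is a sum of $d$ covariances, one for each term of the prior.
The two results of this section make that sum bounded independently of $d$.
Both hold under Assumption~\ref{asm} for all $0<\eps\le1$.

\begin{proposition}\label{prop:moment}
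For every pixel $\beta$, we have $\E_{\pi_\eps}|x_\beta|\le CY_\beta^{12}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:moment}.
\end{proof}

The proof shows that a large expected energy at one pixel would force the energy in the surrounding square of radius $R$ to grow at least like $R^3$, for all $R$.
This is impossible in a finite image.
Arguments of this Saint-Venant type, with the same exponent $3/2$ as in \eqref{eq:rec} below, were used by Ladyzhenskaya and Solonnikov \cite{LS} for the Navier--Stokes equations.

\begin{proposition}\label{prop:decay}
Let $h$ be $1$-Lipschitz and depend only on the pixels in $Q_{2r+1}(\alpha)$.
Then, for every $f\in C_b^1(\R^d)$,
\[
|\Cov_{\pi_\eps}(f,h)|\le C\sum_{\beta\in\Omega}\frac{Y_\beta^p}{(1+\rho(\alpha,\beta))^3}\,\|\partial_\beta f\|_{\pi_\eps}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:decay}.
\end{proof}

The proof estimates the field $v_t$ in \eqref{eq:hs} in two ways.
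Exponential weights, as in the method of Davies \cite{Davies}, show that $v_t$ spreads at a speed independent of $\eps$.
An averaged coercivity estimate shows that its norm decays like a stretched exponential.
The idea of averaging degenerate coefficients appears in \cite{MO}, and Dario \cite{Dario} applied it to the Helffer--Sj\"ostrand representation of interface models.
Those works average over time, whereas we average over a conditional law of at most three pixels.
The passage from coercivity with a small remainder to decay in time follows the pattern of weak Poincar\'e inequalities \cite{RW}.

\section{Conclusions}\label{sec:conc}
For a local blur, smoothing the TV prior changes the law of an $m\times m$ block by order $m\eps$, with an additional $\eps\log(1/\eps)$ at one corner.
This holds uniformly in the image size, and the blur need not be invertible.
Hence $\eps$ can be chosen from the desired local accuracy and the model parameters, without regard to the number of pixels.

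Some questions remain.
We have not determined the optimal dependence on $y$, $\lambda$ and $\delta$, and our constants are too large for numerical use.
The proof of Proposition~\ref{prop:moment} uses that the image is two-dimensional and does not cover volumes.
Our results also concern only the target density, so they do not extend the convergence rate of the MALA-within-Gibbs sampler in \cite{FLDT} to singular blurs.

\appendix
\section{Proofs}\label{app}
Four technical lemmas are collected in Appendix~\ref{app:lemmas}.
They rely only on Section~\ref{sec:prelim}.
For a given $\eps\in(0,1]$, we write
\begin{equation}\label{eq:defs}
g_\alpha=\frac1{\psi_\eps(D_\alpha x)},\qquad
\ell_\alpha=1+\one_{\{\alpha=\omega\}}\log(1/\eps),\qquad
K_\alpha=\big(1+\E_{\nu_{S_\alpha}}|x_{S_\alpha}|^2\big)^{1/2}.
\end{equation}
The random variable $K_\alpha$ depends only on the pixels outside $S_\alpha$.
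Conditional Jensen's inequality and \eqref{eq:borell} give
\begin{equation}\label{eq:Kmom}
(\E_{\pi_\eps}K_\alpha^q)^{1/q}\le Cq\Big(1+\sum_{\beta\in S_\alpha}\E_{\pi_\eps}|x_\beta|\Big),\qquad q\ge2 .
\end{equation}

\subsection{Sharp approximation error}
\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We follow the curve $(\pi_s)_{0\le s\le\eps}$.
It is continuous in total variation, because $|V_s-V_{s'}|\le\delta d\,|s-s'|^{1/2}$.
For $s>0$, we use the notation \eqref{eq:defs} and all auxiliary results with $s$ in place of $\eps$.
For bounded Borel $f$,
\begin{equation}\label{eq:deriv}
\frac{\mathrm d}{\mathrm ds}\E_{\pi_s}f=-\frac\delta2\sum_\alpha\Cov_{\pi_s}(f,g_\alpha).
\end{equation}

\emph{Step 1: the sum of covariances.}
We claim that
\begin{equation}\label{eq:response}
\sum_\alpha|\Cov_{\pi_s}(f,g_\alpha)|\le C\sum_\beta\kappa_\beta(s)\|\partial_\beta f\|_{\pi_s},\qquad f\in C_b^1 .
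\end{equation}
Fix $\alpha$, and put $S=S_\alpha$, $\nu=\nu_S$ and $h=\E_\nu g_\alpha$.
Then
\begin{equation}\label{eq:split}
\Cov_{\pi_s}(f,g_\alpha)=\E_{\pi_s}\Cov_\nu(f,g_\alpha)+\Cov_{\pi_s}(f,h).
\end{equation}
Lemma~\ref{lem:weight} with $\phi=f-\E_\nu f$, followed by \eqref{eq:kls}, gives
$|\Cov_\nu(f,g_\alpha)|\le C\ell_\alpha K_\alpha\|\nabla_Sf\|_\nu$.
By the Cauchy--Schwarz inequality, \eqref{eq:Kmom}, Proposition~\ref{prop:moment} and \eqref{eq:Y}, the first term in \eqref{eq:split} has absolute value at most
\[
C\ell_\alpha\sum_{\beta\in S}Y_\beta^{12}\|\partial_\beta f\|_{\pi_s}.
\]

The function $h$ depends only on the pixels in $Q_{2r+1}(\alpha)\setminus S$.
For such a pixel $\gamma$, \eqref{eq:diff} and \eqref{eq:basic} give
\[
|\partial_\gamma h|\le\E_\nu\big[g_\alpha\,|\partial_\gamma l-\E_\nu\partial_\gamma l|\big]+8\delta\,\E_\nu g_\alpha\le C\ell_\alpha .
\]
The last inequality follows from Lemma~\ref{lem:weight}, the variance bound in Lemma~\ref{lem:score}, and $|\nabla_S\partial_\gamma l|\le C$.
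So $h$ is $C\ell_\alpha$-Lipschitz, and Proposition~\ref{prop:decay} applies to the second term in \eqref{eq:split}.
Altogether,
\[
|\Cov_{\pi_s}(f,g_\alpha)|\le C\ell_\alpha\sum_\beta Y_\beta^p(1+\rho(\alpha,\beta))^{-3}\|\partial_\beta f\|_{\pi_s}.
\]
In two dimensions $\sum_\alpha(1+\rho(\alpha,\beta))^{-3}\le C$.
Summing over $\alpha$ therefore proves \eqref{eq:response}.

\emph{Step 2: the coupling.}
Let $\mu$ be the measure $\pi_s(x)\dd x\dd s$ on $(0,\eps)\times\R^d$, and let $\zeta$ be smooth and compactly supported in this set.
The derivative of $s\mapsto\E_{\pi_s}\zeta(s,\cdot)$ integrates to zero.
Also, $\int_0^\eps\kappa_\beta(s)^2\dd s\le C\eps\kappa_\beta(\eps)^2$.
Hence \eqref{eq:deriv}, \eqref{eq:response} and the Cauchy--Schwarz inequality yield
\[
\Big|\int\partial_s\zeta\dd\mu\Big|\le\sum_\beta c_\beta\|\partial_\beta\zeta\|_\mu,\qquad c_\beta=C\sqrt\eps\,\kappa_\beta(\eps).
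\]
Equip $L^2(\mu)^d$ with the norm $u\mapsto\sum_\beta c_\beta\|u_\beta\|_\mu$.
The map $\nabla_x\zeta\mapsto-\int\partial_s\zeta\dd\mu$ is then a well-defined linear functional of norm at most one on a subspace.
By the Hahn--Banach and Riesz theorems, there is a Borel field $w$ such that
\[
\|w_\beta\|_\mu\le c_\beta\quad\text{for all }\beta,\qquad
\int(\partial_s\zeta+w\cdot\nabla_x\zeta)\dd\mu=0\quad\text{for all }\zeta .
\]
The second identity is the continuity equation for $(\pi_s)$.
Let $Z$ be the path given by the superposition principle, and put $X=Z(0)$ and $X^\eps=Z(\eps)$.
Then
\[
\E|X_\beta^\eps-X_\beta|^2\le\eps\int_0^\eps\E|w_\beta(s,Z(s))|^2\dd s=\eps\|w_\beta\|_\mu^2\le C\eps^2\kappa_\beta(\eps)^2 .
\]
Summing over the $m^2$ pixels of a block, and using $\sum_\beta(1+\rho(\beta,\omega))^{-6}\le C$, gives \eqref{eq:blocks}.

\emph{Step 3: total variation.}
Let $f$ be a Borel function of $x_\Theta$ with $|f|\le1$.
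Fix $s$ and put $\bar f=\E_{\nu_\Theta}f$.
By \eqref{eq:diff}, \eqref{eq:basic} and Lemma~\ref{lem:score}, we have $\bar f\in C_b^1$ and
$|\partial_\beta\bar f|\le C\one_{\{\rho(\beta,\Theta)\le2r\}}$.
Thus \eqref{eq:response} applies to $\bar f$.
The covariance $\Cov_{\pi_s}(f-\bar f,g_\alpha)$ vanishes if $S_\alpha\cap\Theta=\emptyset$.
Otherwise its absolute value is at most $2\E_{\pi_s}g_\alpha\le C\ell_\alpha\le C\kappa_\alpha(s)$, by Lemma~\ref{lem:weight}.
Therefore
\[
\Big|\frac{\mathrm d}{\mathrm ds}\E_{\pi_s}f\Big|\le C\sum_{\beta:\ \rho(\beta,\Theta)\le2r}\kappa_\beta(s).
\]
Since $\int_0^\eps\kappa_\beta(s)\dd s\le2\eps\kappa_\beta(\eps)$, integration proves (b). \qed

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In this proof, $c$ and $C$ are positive constants that may depend in any way on $r,a_0,a_1,\lambda,\delta,B$.

\emph{Step 1: a density bound.}
Fix $\beta$ and let $\Phi=Q_{2r}(\beta)$.
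By Proposition~\ref{prop:moment} and Markov's inequality, there is $R_0\in[5,C]$ such that the event
\[
G=\{x:\ |x_\gamma|\le R_0\text{ for all }\gamma\in Q_{4r}(\beta)\}
\]
has $\pi_\eps(G)\ge1/2$.
On the convex set $G$ we have $|\nabla_\Phi V_\eps|\le C$.
Hence $\pi_\eps(\xi,x_{\Omega\setminus\Phi})\ge c\,\pi_\eps(x)$ for $x\in G$ and $\xi\in[-5,5]^\Phi$.
Integrating over $x\in G$ and dividing by $(2R_0)^{|\Phi|}$ gives
\begin{equation}\label{eq:density}
\pi_{\eps,\Phi}(\xi)\ge c\qquad\text{for }\xi\in[-5,5]^\Phi .
\end{equation}

\emph{Step 2: an arbitrary block.}
Almost everywhere,
\begin{equation}\label{eq:scorediff}
\partial_\beta(V_0-V_\eps)=\delta\sum_{\alpha:\ \beta\in S_\alpha}(D_\alpha e_\beta\cdot D_\alpha x)\Big(\frac1{|D_\alpha x|}-\frac1{\psi_\eps(D_\alpha x)}\Big).
\end{equation}
Choose a smooth function $0\le\chi(x_\Phi)\le1$, with first and second derivatives bounded by $C$, supported in the cube
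\[
|x_\beta-4|\le1,\qquad|x_\gamma|\le1\quad(\gamma\in\Phi\setminus\{\beta\}),
\]
and equal to one on the concentric cube of half the size.
On its support, each $\alpha$ in \eqref{eq:scorediff} satisfies $D_\alpha e_\beta\cdot D_\alpha x\ge2$ and $2\le|D_\alpha x|\le9$.
So $\partial_\beta(V_0-V_\eps)\ge c\eps$ there, and
\[
f_\beta=\chi\,\partial_\beta V_0-\partial_\beta\chi
\]
is a $C$-Lipschitz function of $x_\Phi$.
Integration by parts under $\pi$ and under $\pi_\eps$, together with \eqref{eq:density}, gives
\[
\E_\pi f_\beta=0,\qquad\E_{\pi_\eps}f_\beta=\E_{\pi_\eps}[\chi\,\partial_\beta(V_0-V_\eps)]\ge c\eps .
\]
A block contains $k^2$ disjoint squares $Q_{2r}(\beta)$, where $k=\lfloor m/(4r+1)\rfloor\ge cm$.
The corresponding functions $f_\beta$ depend on disjoint sets of pixels, so their sum is $Ck$-Lipschitz.
Its expectations under $\pi$ and $\pi_\eps$ differ by at least $ck^2\eps$.
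Hence $W_1(\pi_i,\pi_{\eps,i})\ge cm\eps$.

\emph{Step 3: the corner block.}
This block contains $\Phi=Q_{2r}(\omega)$.
Choose $\chi$ as before, now for the cube $|x_\omega|\le1$, $|x_\gamma-4|\le1$ $(\gamma\in\Phi\setminus\{\omega\})$, and put
\[
f=x_\omega\chi\,\partial_\omega V_0-\partial_\omega(x_\omega\chi).
\]
On the support of $\chi$, the two neighbors $\alpha$ of $\omega$ with $\omega\in S_\alpha$ satisfy $|D_\alpha x|\ge2$.
The term $\alpha=\omega$ contributes $\sqrt2\,\delta|x_\omega|$ to $x_\omega\partial_\omega V_0$.
So $f$ is $C$-Lipschitz.
As before, $\E_\pi f=0$.
With $u=\sqrt2|x_\omega|$, formula \eqref{eq:scorediff} gives
\[
\E_{\pi_\eps}f=\E_{\pi_\eps}[x_\omega\chi\,\partial_\omega(V_0-V_\eps)]
\ge\delta\,\E_{\pi_\eps}\Big[\chi\Big(u-\frac{u^2}{\sqrt{u^2+\eps}}\Big)\Big]-C\eps .
\]
The expression in round brackets is nonnegative, and it is at least $\eps/(4u)$ if $u\ge\sqrt\eps$.
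Integrating over $\sqrt\eps\le|x_\omega|\le1/2$ with the help of \eqref{eq:density}, we obtain
\[
W_1(\pi_i,\pi_{\eps,i})\ge c\eps\log(1/\eps)-C\eps .
\]
By Step 2, also $\eps\le m\eps\le CW_1(\pi_i,\pi_{\eps,i})$.
Together these inequalities prove the second claim. \qed

\subsubsection{Proof of Corollary~\ref{cor:noise}}\label{app:noise}
Fix $\beta$, and put $L_\alpha=\log(e+\rho(\alpha,\beta))\ge1$ and $M=\max_\alpha|\xi_\alpha|/L_\alpha$.
Then $Y_\beta\le C(1+M)$.
For $t\ge3$,
\[
\mathbb P(M>t)\le2\sum_\alpha e^{-t^2L_\alpha^2/2}\le2e^{-t^2/6}\sum_\alpha(e+\rho(\alpha,\beta))^{-3}\le Ce^{-t^2/6}.
\]
Thus $\E_\xi Y_\beta^{2p}\le C$.
By Theorem~\ref{thm:main}(a), $W_2^2(\pi_i,\pi_{\eps,i})$ is at most $C\eps^2$ times the sum of $\kappa_\beta(\eps)^2$ over the block.
Taking expectations proves the claim. \qed

\subsection{Proof of Proposition~\ref{prop:moment}}\label{app:moment}
Write $\E=\E_{\pi_\eps}$, $Y=Y_\beta$ and $Q_R=Q_R(\beta)$.
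Define the local energies and their sums by
\[
U_\alpha=1+y_\alpha^2+\E\big[(Ax)_\alpha^2+|D_\alpha x|\big],\qquad F_k=\sum_{\alpha\in Q_{8rk}}U_\alpha\quad(k=0,1,\dots).
\]
The sequence $(F_k)$ is nondecreasing and eventually constant.
By \eqref{eq:borell} and Lemma~\ref{lem:pixel},
\begin{equation}\label{eq:xU}
(\E x_\gamma^2)^{1/2}\le C\,\E|x_\gamma|\le C\sum_{\alpha\in Q_{2r}(\gamma)}U_\alpha .
\end{equation}

\emph{Step 1: a recursion.}
Let $R=8rk+4r$, and let $x'$ equal $x$ on $Q_R$ and zero elsewhere.
By \eqref{eq:ibp},
\begin{equation}\label{eq:virial}
|Q_R|=\E[x'\cdot\nabla V_\eps]=\sum_\alpha\E\,\tau_\alpha,
\end{equation}
where
\[
\tau_\alpha=\lambda(Ax')_\alpha\big((Ax)_\alpha-y_\alpha\big)+\delta\,D_\alpha x'\cdot\nabla\psi_\eps(D_\alpha x).
\]
If $\alpha\notin Q_{R+r}$, then $\tau_\alpha=0$.
If $\alpha\in Q_{R-r}$, we may replace $x'$ by $x$ in $\tau_\alpha$.
The inequalities $a(a-b)\ge(a^2-b^2)/2$ and $z\cdot\nabla\psi_\eps(z)\ge|z|-1$ then give
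\[
\E\,\tau_\alpha\ge C^{-1}U_\alpha-C(1+y_\alpha^2).
\]
If $\alpha\in Q_{R+r}\setminus Q_{R-r}$, the Cauchy--Schwarz inequality and \eqref{eq:xU} give
\[
\E|\tau_\alpha|\le C\,\E\Big[\big(1+|y_\alpha|+|(Ax)_\alpha|\big)\sum_{\gamma\in Q_r(\alpha)}|x_\gamma|\Big]
\le CU_\alpha^{1/2}\sum_{\gamma\in Q_{3r}(\alpha)}U_\gamma .
\]
For these $\alpha$, the set $Q_{3r}(\alpha)$ lies in $Q_{8r(k+1)}\setminus Q_{8rk}$.
So $U_\alpha\le F_{k+1}-F_k$, and these terms sum to at most $C(F_{k+1}-F_k)^{3/2}$.
Finally,
\[
\sum_{\alpha\in Q_R}(1+y_\alpha^2)\le(2R+1)^2Y^2\log^2(e+R)\le CY^2(k+1)^{5/2}.
\]
Since $Q_{8rk}\subseteq Q_{R-r}$, identity \eqref{eq:virial} now yields
\begin{equation}\label{eq:rec}
F_k\le C_1Y^2(k+1)^{5/2}+C_1(F_{k+1}-F_k)^{3/2},\qquad k\ge0 .
\end{equation}

\emph{Step 2: solving the recursion.}
Put $\theta=7^{-3}(2C_1)^{-2}$ and $N=(2C_1Y^2/\theta)^2\ge1$.
Then
\[
C_1Y^2(k+1)^{5/2}=\tfrac\theta2N^{1/2}(k+1)^{5/2}\le\tfrac\theta2(k+N)^3 .
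\]
Suppose that $F_k\ge\theta(k+N)^3$.
Then \eqref{eq:rec} gives
\[
F_{k+1}-F_k\ge\Big(\frac\theta{2C_1}\Big)^{2/3}(k+N)^2=7\theta(k+N)^2 .
\]
As $(t+1)^3-t^3\le7t^2$ for $t\ge1$, it follows that $F_{k+1}\ge\theta(k+1+N)^3$.
Thus $F_0\ge\theta N^3$ would make $(F_k)$ unbounded, which is false.
Hence $U_\beta=F_0<\theta N^3\le CY_\beta^{12}$.
This holds for every $\beta$, so \eqref{eq:xU} and \eqref{eq:Y} prove the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:decay}}\label{app:decay}
Write $\E=\E_{\pi_\eps}$, $\|\cdot\|=\|\cdot\|_{\pi_\eps}$ and $H=\nabla^2V_\eps$.
Mollification in the variables of $Q_{2r+1}(\alpha)$ approximates $h$ uniformly and preserves the hypotheses.
We may therefore assume that $h$ is smooth with bounded derivatives of all positive orders.
Let $v_t=\nabla P_th$.
By \eqref{eq:flow}, $|v_t|\le1$ everywhere.

\emph{Step 1: the speed of propagation.}
For $\phi,\zeta\in C_b^1$, formula \eqref{eq:ibp} gives
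\[
\E[(\partial_\beta\partial_\gamma\varphi_\eps)\phi\zeta]=\E\big[\partial_\gamma\varphi_\eps\,\big(\phi\zeta\,\partial_\beta V_\eps-\partial_\beta(\phi\zeta)\big)\big].
\]
Using $|\partial_\gamma\varphi_\eps|\le4\delta$, $|\partial_\beta\partial_\gamma l|\le C$ and Lemma~\ref{lem:score}, we obtain
\begin{equation}\label{eq:form}
|\E[H_{\beta\gamma}\phi\zeta]|\le C\big(\|\phi\|\|\zeta\|+\|\nabla\phi\|\|\zeta\|+\|\phi\|\|\nabla\zeta\|\big).
\end{equation}
This bound is uniform in $\eps$, although $\sup|H_{\beta\gamma}|$ can be of order $\eps^{-1/2}$.

Put $\eta_\beta=e^{\rho(\alpha,\beta)}$ and $u_\beta=\eta_\beta v_{t,\beta}$.
By \eqref{eq:flow} and the symmetry of $H$,
\[
\frac12\frac{\mathrm d}{\mathrm dt}\|u\|^2=-\sum_\beta\|\nabla u_\beta\|^2-\E[u\cdot Hu]
-\frac12\sum_{\beta,\gamma}\frac{(\eta_\beta-\eta_\gamma)^2}{\eta_\beta\eta_\gamma}\E[H_{\beta\gamma}u_\beta u_\gamma].
\]
Here $u\cdot Hu\ge0$.
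Only pairs with $\rho(\beta,\gamma)\le2r$ contribute to the last sum, and for these the fraction is at most $e^{2r}$.
By \eqref{eq:form} and Young's inequality, the last term is at most $\sum_\beta\|\nabla u_\beta\|^2+C_0\|u\|^2$.
At $t=0$ we have $\|u\|\le e^{2r+1}$.
Gronwall's inequality gives
\begin{equation}\label{eq:speed}
\sum_\beta e^{2\rho(\alpha,\beta)}\|v_{t,\beta}\|^2\le Ce^{2C_0t}.
\end{equation}

\emph{Step 2: decay in time.}
By \eqref{eq:flow}, $\frac{\mathrm d}{\mathrm dt}\|v_t\|^2=-2\cE(v_t)$, where
\[
\cE(v)=\sum_\beta\|\nabla v_\beta\|^2+\lambda\|Av\|^2+\delta\sum_\gamma\E\big[D_\gamma v\cdot\nabla^2\psi_\eps(D_\gamma x)\,D_\gamma v\big].
\]
Fix $T\ge0$ and put
\[
R=(C_0+1)T,\qquad K=Y_\alpha^{12}(1+T)^{1/5}.
\]
For $\beta\in Q_{R+2r+1}(\alpha)$, Proposition~\ref{prop:moment} and \eqref{eq:Y} give
\[
\E|x_\beta|\le CY_\alpha^{12}\log^{12}(e+R+2r+1)\le CY_\alpha^{12}(1+T)^{1/30}.
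\]
So \eqref{eq:Kmom} and Markov's inequality give $\pi_\eps(K_\gamma>K)\le\big(Cq(1+T)^{-1/6}\big)^q$ for $\gamma\in Q_{R+2r}(\alpha)$ and $q\ge2$.
We take $q=(1+T)^{1/6}/(eC)$ if this number is at least $2$, and use the trivial bound otherwise.
This yields
\begin{equation}\label{eq:tail}
\pi_\eps(K_\gamma>K)\le C\exp\big(-(1+T)^{1/6}/C\big),\qquad\gamma\in Q_{R+2r}(\alpha).
\end{equation}

Let $0\le t\le T$ and $\gamma\ne\omega$.
The event $\{K_\gamma\le K\}$ depends only on the pixels outside $S_\gamma$.
On this event we apply Lemma~\ref{lem:coercive} to the function $D_\gamma v_t$.
On its complement we use $|D_\gamma v_t|^2\le3$.
Thus
\[
\|D_\gamma v_t\|^2\le CK^4\Big(\sum_{\beta\in S_\gamma}\|\nabla v_{t,\beta}\|^2+\E\big[D_\gamma v_t\cdot\nabla^2\psi_\eps(D_\gamma x)\,D_\gamma v_t\big]\Big)+3\,\pi_\eps(K_\gamma>K).
\]
Now apply Lemma~\ref{lem:pixel} to the vector $v_t(x)$, square, and sum over $\beta\in Q_R(\alpha)$.
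With \eqref{eq:tail}, we get
\begin{align*}
\sum_{\beta\in Q_R(\alpha)}\|v_{t,\beta}\|^2
&\le C\|Av_t\|^2+C\sum_{\gamma\in Q_{R+2r}(\alpha)\setminus\{\omega\}}\|D_\gamma v_t\|^2\\
&\le CK^4\cE(v_t)+C(1+T)^2\exp\big(-(1+T)^{1/6}/C\big).
\end{align*}
By \eqref{eq:speed}, the pixels outside $Q_R(\alpha)$ contribute at most $Ce^{2C_0T-2R}=Ce^{-2T}$ to $\|v_t\|^2$.
Therefore
\[
\|v_t\|^2\le-CK^4\frac{\mathrm d}{\mathrm dt}\|v_t\|^2+Ce^{-T^{1/6}/C},\qquad0\le t\le T .
\]
Since $\|v_0\|\le1$, Gronwall's inequality gives $\|v_T\|^2\le e^{-T/(CK^4)}+Ce^{-T^{1/6}/C}$.
Moreover, $T/K^4\ge Y_\alpha^{-48}(T^{1/6}-1)$.
Using $e^{-z}\le30!\,z^{-30}$ for $T\ge1$, we conclude that
\begin{equation}\label{eq:relax}
\|v_T\|\le C\exp\Big(-\frac{T^{1/6}}{CY_\alpha^{48}}\Big)\le\frac{CY_\alpha^p}{(1+T)^5}\qquad\text{for all }T\ge0,
\end{equation}
with $p=30\cdot48$.

\emph{Step 3: integration in time.}
Let $\rho=\rho(\alpha,\beta)$.
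We use \eqref{eq:speed} for $t\le\rho/(2C_0)$ and \eqref{eq:relax} afterwards:
\[
\int_0^\infty\|v_{t,\beta}\|\dd t\le Ce^{-\rho/2}+\frac{CY_\alpha^p}{(1+\rho)^4}\le\frac{CY_\beta^p}{(1+\rho)^3}.
\]
The last inequality follows from \eqref{eq:Y}.
The proposition now follows from \eqref{eq:hs} and the Cauchy--Schwarz inequality. \qed

\begin{proof}[Proof of Remark~\ref{rem:strong}]
Suppose that $A\T A\succeq cI$, so that $H\succeq\lambda cI$.
Step 2 above can be replaced by the bound $|v_t|\le e^{-\lambda ct}$ from \eqref{eq:flow}.
In Step 1 of Appendix~\ref{app:main}, we use \eqref{eq:bl} instead of \eqref{eq:kls}, which replaces $K_\alpha$ by $(\lambda c)^{-1/2}$.
The remaining steps need only Lemmas~\ref{lem:score} and~\ref{lem:weight}.
The proofs of these lemmas use neither Assumption~\ref{asm}(ii) nor a bound on $y$, and for $\eps>1$ they hold with $\ell_\alpha=1$.
\end{proof}

\subsection{Some technical lemmas}\label{app:lemmas}
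The first lemma says that the blur and the discrete gradient together control each pixel.

\begin{lemma}\label{lem:pixel}
For all $v\in\R^d$ and $\beta\in\Omega$,
\[
|v_\beta|\le C\sum_{\gamma\in Q_{2r}(\beta)}\big(|(Av)_\gamma|+\one_{\{\gamma\ne\omega\}}|D_\gamma v|\big).
\]
\end{lemma}
\begin{proof}
Choose $\alpha\in Q_r(\beta)$ as in Assumption~\ref{asm}(ii).
Then
\[
v_\beta\sum_\gamma A_{\alpha\gamma}=(Av)_\alpha-\sum_{\gamma\in Q_r(\alpha)}A_{\alpha\gamma}(v_\gamma-v_\beta).
\]
Each $\gamma$ in the last sum is joined to $\beta$ by a lattice path of length at most $4r$ inside the rectangle $Q_{2r}(\beta)$.
Up to sign, the increment of $v$ along an edge of this path is a component of $D_{\gamma'}v$ for some $\gamma'\in Q_{2r}(\beta)\setminus\{\omega\}$.
Dividing by $|\sum_\gamma A_{\alpha\gamma}|\ge a_0$ proves the claim.
\end{proof}

The other three lemmas concern conditional laws.
Their constants are uniform in the values of the conditioned pixels.

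\begin{lemma}\label{lem:score}
Let $\nu=\nu_\Theta$.
For $\beta\in\Theta$, $\gamma\in\Omega$ and admissible $\phi$,
\[
\|\phi\,\partial_\beta V_\eps\|_\nu\le C\big(\|\phi\|_\nu+\|\partial_\beta\phi\|_\nu\big),\qquad\Var_\nu(\partial_\gamma l)\le C .
\]
\end{lemma}
\begin{proof}
Put $b=\partial_\beta l$, so that $\partial_\beta b=\lambda|Ae_\beta|^2\le C$ and $|\partial_\beta V_\eps-b|\le4\delta$.
Applying \eqref{eq:ibp} to $b\phi^2$ gives
\[
\|b\phi\|_\nu^2\le C\|\phi\|_\nu^2+\|b\phi\|_\nu\big(4\delta\|\phi\|_\nu+2\|\partial_\beta\phi\|_\nu\big).
\]
Solving this quadratic inequality proves the first bound.

Let $A_\Theta$ consist of the columns of $A$ indexed by $\Theta$.
The matrix $H_\Theta=\nabla_\Theta^2V_\eps$ is positive definite by \eqref{eq:basic}, and $H_\Theta\succeq\lambda A_\Theta\T A_\Theta$.
The vector $a=\nabla_\Theta\partial_\gamma l=\lambda A_\Theta\T Ae_\gamma$ therefore satisfies
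\[
a\cdot H_\Theta^{-1}a=\sup_\xi\,(2a\cdot\xi-\xi\cdot H_\Theta\xi)
\le\lambda\sup_\xi\big(2Ae_\gamma\cdot A_\Theta\xi-|A_\Theta\xi|^2\big)\le\lambda|Ae_\gamma|^2 .
\]
The second bound follows from \eqref{eq:bl}.
\end{proof}

\begin{lemma}\label{lem:weight}
Let $S=S_\alpha$ and $\nu=\nu_S$.
For admissible $\phi$,
\[
\E_\nu[g_\alpha|\phi|]\le C\ell_\alpha\big(\|\phi\|_\nu+\|\nabla_S\phi\|_\nu\big).
\]
\end{lemma}
\begin{proof}
Let $F$ be a bounded Lipschitz vector field on $\R^S$.
Lemma~\ref{lem:score} with the constant function $1$ gives $\|\nabla_SV_\eps\|_\nu\le C$.
Hence, by \eqref{eq:ibp},
\begin{equation}\label{eq:div}
\E_\nu[|\phi|\dv F]=\E_\nu\big[F\cdot(|\phi|\nabla_SV_\eps-\nabla_S|\phi|)\big]\le C\sup|F|\,\big(\|\phi\|_\nu+\|\nabla_S\phi\|_\nu\big).
\end{equation}

Suppose that $\alpha\ne\omega$.
The planar field $G(z)=z/(\psi_\eps(z)+\sqrt\eps)$ has $|G|\le1$.
Since $|z|^2=\psi_\eps^2-\eps$,
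\[
\dv G=\frac2{\psi_\eps+\sqrt\eps}-\frac{|z|^2}{\psi_\eps(\psi_\eps+\sqrt\eps)^2}=\frac1{\psi_\eps}.
\]
The field $F(x_S)=J_\alpha G(D_\alpha x)$ satisfies $|F|\le2$.
It has $\dv F=g_\alpha$, because $D_\alpha J_\alpha=I$.
The claim follows from \eqref{eq:div}.

If $\alpha=\omega$, then $S=\{\omega\}$, and we take
\[
F(u)=\int_0^u\frac{\one_{\{|t|\le1\}}}{\sqrt{2t^2+\eps}}\dd t .
\]
Now $g_\omega\le1+F'(x_\omega)$ almost everywhere, and $|F|\le\int_0^1\min(\eps^{-1/2},t^{-1})\dd t\le\ell_\omega$.
The claim again follows from \eqref{eq:div}.
\end{proof}

The last lemma replaces strong convexity.
Its proof uses only the angular part of the Hessian in \eqref{eq:basic}, so it does not deteriorate as $\eps\to0$.

\begin{lemma}\label{lem:coercive}
Let $\alpha\ne\omega$, $S=S_\alpha$, $\nu=\nu_S$ and $0<\eps\le1$.
For every $u\in C_b^1(\R^S;\R^2)$,
\[
\E_\nu|u|^2\le CK_\alpha^4\,\E_\nu\big[|\nabla_Su|^2+u\cdot\nabla^2\psi_\eps(D_\alpha x)\,u\big].
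\]
\end{lemma}
\begin{proof}
Write $K=K_\alpha\ge1$, $z=D_\alpha x$ and $\bar u=\E_\nu u$.
By \eqref{eq:kls},
\begin{equation}\label{eq:ubar}
\E_\nu|u-\bar u|^2\le CK^2\,\E_\nu|\nabla_Su|^2 .
\end{equation}
It remains to bound $|\bar u|$.
Choose a unit vector $\xi\in\R^2$ such that $\bar u\cdot z^\perp=|\bar u|\,\xi\cdot z$ for all $z$.
For $t>0$, the field
\[
F=J_\alpha\xi\,\max\{-t,\min\{\xi\cdot z,t\}\}
\]
has $|F|\le2t$ and $\dv F=\one_{\{|\xi\cdot z|\le t\}}$ almost everywhere.
So \eqref{eq:div} with $\phi=1$ gives $\nu(|\xi\cdot z|\le t)\le Ct$.
Fix $t=1/(4C)$ with this constant.
Since $\E_\nu|z|^2\le3K^2$, we also have $\nu(|z|>4K)\le1/4$.
Thus the event
\[
G=\{|\xi\cdot z|>t,\ |z|\le4K\}
\]
has $\nu(G)\ge1/2$.
On $G$ we have $\psi_\eps(z)\le5K$, so \eqref{eq:basic} gives $(u\cdot z^\perp)^2\le125K^3\,u\cdot\nabla^2\psi_\eps(z)u$.
Therefore
\[
\tfrac12t^2|\bar u|^2\le\E_\nu\big[\one_G(\bar u\cdot z^\perp)^2\big]
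\le250K^3\,\E_\nu\big[u\cdot\nabla^2\psi_\eps(z)u\big]+32K^2\,\E_\nu|u-\bar u|^2 .
\]
Together with \eqref{eq:ubar} and $\E_\nu|u|^2=|\bar u|^2+\E_\nu|u-\bar u|^2$, this proves the lemma.
\end{proof}

\end{document}
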